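# A short proof of a corrected consistency theorem for the nonparametric PC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonPC algorithm of Chakraborty and Shojaie learns a sparse directed acyclic graph by running the PC-stable algorithm with tests based on conditional distance covariance. Their main theorem asserts high-dimensional consistency under tail, sparsity and strong faithfulness conditions alone. We show that this assertion is false: no estimator is consistent under those conditions, even for three bounded variables. We then give a short proof of a corrected theorem, which specifies the test threshold and adds one condition on the bias and variance of the smoothing weights. The proof treats the square root of the test statistic as an $L^2$ norm and rests on the inequalities of Hoeffding and Minkowski. We verify the added condition for smooth and for categorical distributions, and extend the result to the nonFCI algorithm.

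## 1. Introduction

A directed acyclic graph (DAG) constrains a distribution through the conditional independences it implies. The PC algorithm (Spirtes et al., 2000) queries these independences to recover the DAG up to Markov equivalence. The FCI algorithm plays the same role when there are latent and selection variables. Colombo and Maathuis (2014) gave order-independent versions, called PC-stable and FCI-stable. High-dimensional consistency results are due to Kalisch and Bühlmann (2007) and Colombo et al. (2012) for Gaussian data, and to Harris and Drton (2013) for Gaussian copulas.

Chakraborty and Shojaie (2021; henceforth CS) answer the queries using the conditional distance covariance of Wang et al. (2015). They call the resulting algorithms nonPC and nonFCI. Their main result, Theorem 3.3, states that nonPC is consistent under five conditions, none of which concerns smoothness or the bandwidth.

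**That theorem is false as stated, so we prove a corrected version.** The argument in CS has two essential gaps. It treats the smoothed statistic as unbiased. It also applies Hoeffding's inequality to $n$ summands that each depend on the whole sample. Theorem 3.2 below shows that no argument can close these gaps under the original conditions.

Our proof of the corrected theorem is more elementary than the original argument. CS prove a U-statistic inequality, truncate a four-index kernel, import a moment bound from Wen et al. (2018), and appeal to Li et al. (2012) for empty conditioning sets. We write the square root of the statistic as a norm of a simple function of weighted empirical distribution functions. Hoeffding's inequality controls these functions at each point. Minkowski's inequality then combines the pointwise bounds, whatever their dependence.

Several ingredients come from earlier work. The integral formula for distance covariance is known (Bergsma, 2006; Lyons, 2013), and the passage from tests to graphs follows Kalisch and Bühlmann (2007). Our counterexample reflects the hardness of conditional independence testing established by Shah and Peters (2020). It uses a collision argument like that of Kim et al. (2022, Theorem 1), arranged so that strong faithfulness holds. The closest positive results we know concern other tests and assume smooth densities. Jamshidi et al. (2023) analyze PC with a mutual information test, and Gao et al. (2025) obtain optimal rates for poly-forests.

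Section 2 collects the background. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

## 2. Background

### 2.1. Preliminaries on graphical modeling

Let $\mathcal G$ be a DAG whose vertices are real random variables $W_1,\dots,W_p$. Its *skeleton* is the underlying undirected graph. Its Markov equivalence class is represented by a completed partially directed acyclic graph (CPDAG). A distribution is *faithful* to $\mathcal G$ if $W_a\perp\!\!\!\perp W_b\mid W_S$ holds exactly when $S$ d-separates $a$ and $b$.

PC-stable begins with the complete graph. At stage $l=0,1,\dots$ it records the current adjacency sets. For each adjacent ordered pair $(a,b)$, it asks whether $W_a\perp\!\!\!\perp W_b\mid W_S$ for the sets $S$ of $l$ recorded neighbors of $a$ other than $b$. A positive answer deletes the edge. When no queries remain, fixed rules orient the edges.

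The *oracle version* receives correct answers. Under faithfulness it returns the true skeleton and CPDAG (Colombo and Maathuis, 2014, Section 4.1). Beyond this classical fact, we use only that each query, and the final output, is determined by the preceding answers.

### 2.2. Distance covariance and conditional distance covariance

For real pairs $(X_i,Y_i)$, put $d^X_{ij}=|X_i-X_j|$, $d^Y_{ij}=|Y_i-Y_j|$ and
$$
d_{ijkl}=(d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl})(d^Y_{ij}+d^Y_{kl}-d^Y_{ik}-d^Y_{jl}).
$$
Let $F$ be a bivariate distribution function with finite second moments. Its squared distance covariance (Székely et al., 2007) is $D(F)=\frac14\mathbb E\,d_{1234}$, where the four pairs are independent draws from $F$. It satisfies
$$
D(F)=4\iint H_F(x,y)^2\,dx\,dy,\qquad H_F(x,y):=F(x,y)-F(x,\infty)F(\infty,y). \tag{2.1}
$$

To see this, let $I_i=\mathbf 1\{X_i\le x\}$ and $J_i=\mathbf 1\{Y_i\le y\}$. Substituting $d^X_{ij}=\int(I_i-I_j)^2dx$ and its analogue for $Y$ gives
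$$
d_{1234}=4\iint (I_1-I_4)(J_1-J_4)\cdot(I_2-I_3)(J_2-J_3)\,dx\,dy .
$$
The two factors are independent, and each has mean $2H_F(x,y)$. Fubini's theorem applies because the integral of the absolute value is at most $d^X_{14}d^Y_{23}$. This proves (2.1).

Now fix a triple $(a,b,S)$ with $a\ne b$ and $a,b\notin S$. Let $(X_i,Y_i,Z_i)_{i=1}^n$, $n\ge4$, be an i.i.d. sample of $(X,Y,Z)=(W_a,W_b,W_S)$. Write $F_u$ for the conditional distribution function of $(X,Y)$ given $Z=Z_u$. A kernel $K$ and a bandwidth $h$ give the estimate
$$
\widehat F_u(x,y)=\sum_{i=1}^n w_{ui}\mathbf 1\{X_i\le x,\,Y_i\le y\},\qquad
w_{ui}=\frac{K((Z_i-Z_u)/h)}{\sum_jK((Z_j-Z_u)/h)}.
$$
The denominators are understood to be positive, as they are when $K\ge0$ and $K(0)>0$. For $S=\emptyset$ we set $w_{ui}=1/n$.

## 3. Methodology and Theory

### 3.1. The Nonparametric PC Algorithm in High Dimensions

In this notation, the dependence measure of CS and its estimate are
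$$
\rho=\mathbb E\,D(F_1),\qquad
\widehat\rho=\frac1{4n}\sum_u\sum_{i,j,k,l}w_{ui}w_{uj}w_{uk}w_{ul}\,d_{ijkl}=\frac1n\sum_uD(\widehat F_u). \tag{3.1}
$$
CS use a symmetrized form of $d_{ijkl}$, which gives the same sum. For $S=\emptyset$ they instead take $\widehat\rho$ to be the unbiased estimator, which is the average of $d_{ijkl}/4$ over distinct indices (Yao et al., 2018, Lemma 2.1). We do the same, and write $\widehat\rho_+=\max(\widehat\rho,0)$.

By (2.1), $\rho=0$ exactly when $X\perp\!\!\!\perp Y\mid Z$. The nonPC algorithm is PC-stable with independence declared whenever $\widehat\rho$ is at most a threshold $\xi$.

**Remark 3.1.** Display (3.1) of CS puts the sample statistic inside the expectation defining $\rho$. Their Remark 3.1 and their proofs use the population quantity, as we do. The printed version cannot be intended. For continuous variables and the Gaussian kernel, almost surely no $\widehat F_u$ is a product law, so that expectation is positive even under conditional independence.

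The first two conditions of CS are as follows.

- **(A1)** There are constants $s,A>0$ such that $\mathbb E\exp(sW_a^2)\le A$ for all $a$ and $n$.
- **(A2)** The kernel $K$ is non-negative and bounded.

We measure the average squared bias and the variance of the smoother by
$$
\beta=\frac1n\sum_u b_u^2,\qquad \kappa=\frac1n\sum_u\sigma_u^2,\qquad\text{where}\quad
b_u=\Big\|\sum_iw_{ui}F_i-F_u\Big\|_\infty,\quad \sigma_u^2=\sum_iw_{ui}^2 .
$$
Both are functions of $Z_1,\dots,Z_n$, and $\kappa\ge1/n$. For $S=\emptyset$ we have $\beta=0$ and $\kappa=1/n$.

**Theorem 3.1.** *Under (A1) and (A2), there is a constant $C=C(s,A)$ such that, for every triple, every bandwidth and every $t\ge2\log n$,*
$$
\mathbb P\Big(\big|\sqrt{\widehat\rho_+}-\sqrt\rho\,\big|>C\sqrt{t\beta+t^2\kappa}\Big)\le Cne^{-t}.
$$

Now let the dimension $p_n$, the DAG $\mathcal G_n$ and the distribution $P_n$ vary with $n$. Let $m_n$ be the largest size of a conditioning set queried by the oracle version. Let $\mathcal T_n$ be the set of triples with $|S|\le m_n$, and put
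$$
\ell_n=(m_n+2)\log p_n+2\log n .
$$
The remaining conditions of CS are the following.

- **(A3)** $p_n^{m_n+2}\big[2\exp(-B_1n^{1-2\gamma}\epsilon^2)+n^4\exp(-B_2n^\gamma)\big]\to0$, with constants $\epsilon,B_1,B_2>0$ and $\gamma\in(0,1/4)$. In particular, $\ell_n=O(n^\gamma)$.
- **(A4)** The maximum degree of $\mathcal G_n$ is $O(n^{1-\delta})$ for some $\delta\in(0,1]$.
- **(A5)** $P_n$ is faithful to $\mathcal G_n$. The values of $\rho$ on $\mathcal T_n$ are uniformly bounded, and the nonzero ones are at least $\lambda_n>0$, where $\lambda_n^{-1}=O(n^v)$ for some $v\in(0,1/4)$.

Theorem 3.3 of CS asserts that, under (A1)–(A5), nonPC finds the skeleton with probability tending to one. The next result refutes this.

**Theorem 3.2.** *Consider any sequence of possibly randomized estimators of the skeleton. There are DAGs $\mathcal G_n$ on three vertices and distributions $P_n$ on $[-1,1]^3$, satisfying (A1) and (A3)–(A5) with $\lambda_n=36^{-2}$, for which the estimate is correct with probability at most $1/2+1/n$.*

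This covers nonPC with any kernel, bandwidth and thresholds chosen from the data and the constants in the conditions. In particular, it covers bootstrap thresholds. A further hypothesis is therefore unavoidable, and we use the following one.

- **(A6)** $\max_{\mathcal T_n}\big(\ell_n\beta+\ell_n^2\kappa\big)=o_p(\lambda_n)$.

**Theorem 3.3.** *Assume (A1), (A2), (A5) and (A6). Fix $c\in(0,1/2]$, and let every threshold lie in $[c\lambda_n,(1-c)\lambda_n]$. Then nonPC returns the true skeleton and the true CPDAG with probability tending to one.*

The thresholds may be random and may differ between tests. The proof does not use (A3), (A4) or the restriction on $v$.

Under (A3) and (A5), Condition (A6) holds whenever $\beta=O_p(n^{-1/2})$ and $\kappa=O_p(n^{-3/4})$ uniformly on $\mathcal T_n$. In that case Theorem 3.3 covers the entire range of $\gamma$ and $v$ in CS. We next verify (A6) from assumptions on the distribution.

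**Proposition 3.4.** *Assume (A1) and (A5), and let $K(z)=\exp(-\|z\|^2/2)$. Then (A6) holds in each of the following cases.*

*(a) Smooth distributions. There are constants $L>0$ and $\alpha\in(0,1]$ such that, for all triples in $\mathcal T_n$ with $S\neq\emptyset$, the conditional distribution functions satisfy*
$$
\|F(\cdot\mid z)-F(\cdot\mid z')\|_\infty\le L\|z-z'\|^\alpha .
$$
*Moreover, $p_n$ grows at most polynomially, $m_n\le m$ for a fixed $m$, $v<2\alpha/(2\alpha+m)$, and $h=n^{-1/(2\alpha+m)}$.*

*(b) Categorical distributions. All variables take values in a fixed set $\{1,\dots,k\}$, Condition (A3) holds, $k^{m_n}=O(n^{1/4})$, and $h\le(4\log n)^{-1/2}$.*

### 3.2. The Nonparametric FCI Algorithm in High Dimensions

The nonFCI algorithm uses the same tests within FCI-stable, whose target is a partial ancestral graph (PAG). Without latent or selection variables, the PAG has the same skeleton as the DAG. Theorem 3.2 therefore also refutes the consistency theorem for nonFCI, which is Theorem 3.5 of CS. The same correction applies.

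**Theorem 3.5.** *Let $P_n$ be the law of the observed variables given the selection variables, and define $m_n$ using oracle FCI-stable. Assume the hypotheses of Theorem 3.3, with faithfulness taken relative to the underlying maximal ancestral graph. Then, with probability tending to one, nonFCI returns the same PAG as oracle FCI-stable.*

## 4. Proofs of the Theoretical Results

We begin with two standard forms of Hoeffding's inequality. For binomial variables, the second goes back to Okamoto (1959).

**Lemma 4.1.** *Let $U_1,\dots,U_n$ be independent with values in $[0,1]$, and let $t\ge2$.*

*(i) For constants $w_i$ with $\sigma^2=\sum_iw_i^2$, we have $\|\sum_iw_i(U_i-\mathbb EU_i)\|_{L^t}\le\sigma\sqrt t$.*

*(ii) If the average $\bar U$ has mean $\mu$, then $\mathbb P\big(|\sqrt{\bar U}-\sqrt\mu|>\sqrt{t/n}\big)\le2e^{-t}$.*

*Proof.* By Theorem 2 of Hoeffding (1963), the sum in (i) exceeds $x$ in absolute value with probability at most $2e^{-2x^2/\sigma^2}$. Integration bounds its $t$-th absolute moment by $2(t\sigma^2/4)^{t/2}$, which gives (i).

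By Theorem 1 of the same paper, either tail of $\bar U$ beyond a point $x$ has probability at most $e^{-n\,\mathrm{kl}(x,\mu)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. The inequality $\log y\le2(\sqrt y-1)$ gives $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$, and (ii) follows. ∎

**Proof of Theorem 3.1.** Let $M=\sqrt{t/s}$ and $Q=[-M,M]^2$. For an $n$-tuple of functions $G=(G_u)$, define the $L^2$ norm
$$
\|G\|_Q^2=\frac4n\sum_u\iint_QG_u(x,y)^2\,dx\,dy .
$$
Put $H_u=H_{F_u}$, $\widehat H_u=H_{\widehat F_u}$ and $\rho_Q=\mathbb E\|H\|_Q^2$. We compare consecutive terms of the list
$$
\sqrt{\widehat\rho_+},\qquad\|\widehat H\|_Q,\qquad\|H\|_Q,\qquad\sqrt{\rho_Q},\qquad\sqrt\rho . \tag{4.1}
$$

*Truncation.* By (A1), all pairs $(X_i,Y_i)$ lie in $Q$ except with probability $2Ane^{-t}$. When they do, each $\widehat H_u$ vanishes outside $Q$. If $S\ne\emptyset$, then (2.1) gives $\widehat\rho=\|\widehat H\|_Q^2$. If $S=\emptyset$, these two quantities are the averages of $d_{ijkl}/4$ over distinct indices and over all indices. At most a fraction $6/n$ of the quadruples have a repeated index, and $|d_{ijkl}|/4\le4M^2$. So in both cases
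$$
\big|\widehat\rho_+-\|\widehat H\|_Q^2\big|\le48M^2/n . \tag{4.2}
$$

Next, $H_1(x,y)$ is a conditional covariance of two indicators. Its absolute value is thus at most $1/4$, and at most the conditional probability of either event or of its complement. With $r=\max(|x|,|y|)$, Condition (A1) therefore gives $\mathbb EH_1(x,y)^2\le Ae^{-sr^2}$. Hence
$$
0\le\rho-\rho_Q\le4\int_M^\infty8r\,Ae^{-sr^2}dr=\frac{16A}{s}e^{-t}\le\frac{16AM^2}{n}. \tag{4.3}
$$

*Sampling.* Since $|H_u|\le1/4$, the quantity $\|H\|_Q^2$ is an average of $n$ i.i.d. variables in $[0,M^2]$. By Lemma 4.1(ii), except with probability $2e^{-t}$,
$$
\big|\|H\|_Q-\sqrt{\rho_Q}\big|\le M\sqrt{t/n}. \tag{4.4}
$$

*Smoothing.* Condition on $Z_1,\dots,Z_n$. The weights are now fixed, and the pairs $(X_i,Y_i)$ are independent with distribution functions $F_i$. For all $x,y\in(-\infty,\infty]$, Lemma 4.1(i) gives
$$
\|\widehat F_u(x,y)-F_u(x,y)\|_{L^t}\le b_u+\sigma_u\sqrt t .
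$$
Distribution functions take values in $[0,1]$. So $|\widehat H_u-H_u|$ at $(x,y)$ is at most the sum of $|\widehat F_u-F_u|$ at $(x,y)$, $(x,\infty)$ and $(\infty,y)$. Minkowski's inequality in $L^{t/2}$ now yields
$$
\Big\|\,\|\widehat H-H\|_Q^2\Big\|_{L^{t/2}}
\le\frac4n\sum_u4M^2\cdot9\,(b_u+\sigma_u\sqrt t)^2\le288M^2(\beta+t\kappa).
$$
By Markov's inequality, except with probability $e^{-t}$,
$$
\big|\|\widehat H\|_Q-\|H\|_Q\big|\le\|\widehat H-H\|_Q\le17eM\sqrt{\beta+t\kappa}. \tag{4.5}
$$
Averaging over the $Z_i$ removes the conditioning.

Finally, recall that $\kappa\ge1/n$ and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. By (4.2)–(4.5), each gap in (4.1) is at most a constant times $M\sqrt{\beta+t\kappa}=\sqrt{(t\beta+t^2\kappa)/s}$. The exceptional events have total probability at most $(2An+3)e^{-t}$. ∎

**Proof of Theorem 3.2.** Let $Z$ be uniform on $[-1,1)$, let $B$ be binary, and set
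$$
X=B\,\mathbf 1\{Z\ge0\},\qquad Y=(1-B)\,\mathbf 1\{Z\ge0\}.
$$
Under $P_*$, the variable $B$ is a fair coin independent of $Z$. Let $N=n^3$ and $\theta\in\{0,1\}^N$. Under $P_\theta$, we have $B=\theta_j$ whenever $Z$ lies in the cell $[(j-1)/N,j/N)$. Write $\pi=\mathbb P(B=1\mid Z\ge0)$, and call $\theta$ *balanced* if $\pi\in[1/3,2/3]$ under $P_\theta$.

We first check the conditions. For $F$ supported on $[-1,1]^2$, the ordinary covariance equals $\iint H_F$. By (2.1) and the Cauchy–Schwarz inequality, $D(F)$ is then at least the squared covariance. Under $P_*$ and under every balanced $P_\theta$,
$$
|\mathrm{Cov}(X,Y)|=\frac{\pi(1-\pi)}4\ge\frac1{18},\qquad
\mathrm{Cov}(X,Z)=\frac12\int_0^1z\,\mathbb P(B=1\mid Z=z)\,dz\ge\frac{\pi^2}4\ge\frac1{36}.
$$
The event $\{Y=0\}$ has probability at least $1/2$. Given this event, $X=\mathbf 1\{Z\ge0\}$ has mean $\pi/(1+\pi)\in[1/4,2/5]$, and the mean of $Z$ given $X=1$ exceeds its mean given $X=0$ by at least $1/2$. Thus $\mathrm{Cov}(X,Z\mid Y=0)\ge3/32$. The same bounds hold with $X$ and $Y$ exchanged. So $\rho\ge36^{-2}$ for every triple except possibly $(X,Y\mid Z)$.

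Under $P_*$ we have $\mathrm{Cov}(X,Y\mid Z=z)=-1/4$ for $z\ge0$, so this last triple has $\rho\ge1/32$. Hence $P_*$ is faithful to a complete DAG. Under $P_\theta$, both $X$ and $Y$ are functions of $Z$, so $X\perp\!\!\!\perp Y\mid Z$. Hence every balanced $P_\theta$ is faithful to $X\leftarrow Z\to Y$. Since also $\rho\le1$, all these laws satisfy (A5). Conditions (A1), (A3) and (A4) are immediate for three bounded variables.

Now draw $\theta$ uniformly at random, and then draw a sample of size $n$ from $P_\theta$. Given any $Z_1,\dots,Z_n$ with no two in the same cell, the labels of the non-negative points are independent fair coins, exactly as under $P_*$. Two points share a cell with probability at most $n^2/N=1/n$. By Chebyshev's inequality, $\theta$ is unbalanced with probability at most $9/N\le1/n$.

Let $E$ be the event that the estimator returns the complete skeleton. The preceding paragraph gives
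$$
P_*^{\otimes n}(E)\le\max_{\theta\text{ balanced}}P_\theta^{\otimes n}(E)+2/n .
$$
So the probabilities of a correct answer under $P_*$ and under a maximizing $P_\theta$ sum to at most $1+2/n$. Take $P_n$ to be whichever law gives the smaller probability. ∎

**Remark 4.1.** Neither term in (A6) can be omitted from Theorem 3.3. In this example take $K=\mathbf 1_{[-1,1]}$. If $h=n^{-3}$, then with probability tending to one no two distinct values of a conditioning variable lie within $h$ of each other, so $\beta=0$ for all triples. If $h=1/2$, the counting bound (4.6) below gives $\kappa\le4/n$ for all triples. By Theorem 3.2, nonPC is inconsistent with either choice.

**Proof of Theorems 3.3 and 3.5.** There are at most $p_n^{m_n+2}$ triples in $\mathcal T_n$. Apply Theorem 3.1 to each of them with $t=\ell_n$. The total exceptional probability is at most $C/n$, so (A6) gives
$$
\max_{\mathcal T_n}\big|\sqrt{\widehat\rho_+}-\sqrt\rho\,\big|=o_p\big(\sqrt{\lambda_n}\big).
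$$
With probability tending to one, it follows that $\widehat\rho<c\lambda_n$ for all triples with $\rho=0$, and $\widehat\rho>(1-c)\lambda_n$ for all triples with $\rho\ge\lambda_n$. By (A5), every test indexed by $\mathcal T_n$ is then correct.

All oracle queries lie in $\mathcal T_n$. By induction on the queries, the sample version asks the same questions and receives the same answers as the oracle version. It therefore returns the same output. ∎

**Proof of Proposition 3.4.** For $S=\emptyset$ the bounds below are immediate, so let $S\ne\emptyset$. Put $N_u=\sum_jK((Z_j-Z_u)/h)\ge1$. A point at distance at least $2h\sqrt{\log n}$ from $Z_u$ has weight at most $n^{-2}$. Such points therefore contribute at most $1/n$ to $b_u$.

For the variance we use a counting argument familiar from kernel regression (Györfi et al., 2002, Chapter 5). Since $K\le1$, we have $\sigma_u^2\le\max_iw_{ui}\le1/N_u$. Suppose the sample splits into $g$ groups, within each of which all kernel values are at least $\eta$. Then $N_u$ is at least $\eta$ times the size of the group containing $u$, so
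$$
\kappa\le\frac1n\sum_u\frac1{N_u}\le\frac{g}{\eta n}. \tag{4.6}
$$

(a) The smoothness assumption gives $b_u\le L(2h\sqrt{\log n})^\alpha+1/n$. Let $R^2=2\log(np_n)/s$. Except with probability $A/(np_n)$, all entries of the data lie in $[-R,R]$. Grouping by cubes of side $h$ then gives $g\le(2R/h+1)^m$ and $\eta=e^{-m/2}$. So $\beta$ and $\kappa$ are uniformly $O(n^{-2\alpha/(2\alpha+m)})$, up to powers of $\log n$. Since $\ell_n=O(\log n)$ and $v<2\alpha/(2\alpha+m)$, Condition (A6) follows.

(b) Distinct values of $Z$ are at distance at least $1\ge2h\sqrt{\log n}$, so $\beta\le n^{-2}$. Grouping by the value of $Z$ gives $\kappa\le k^{m_n}/n=O(n^{-3/4})$. By (A3) and (A5),
$$
\ell_n\beta+\ell_n^2\kappa=O(n^{2\gamma-3/4})=o(n^{-1/4})=o(\lambda_n).
$$
This is (A6). ∎

## 5. Discussion

Tail, sparsity and strong faithfulness conditions do not suffice for nonparametric structure learning when the distribution may change with $n$. Once the bias and variance of the smoother are controlled, consistency of nonPC and nonFCI follows from one integral identity and elementary inequalities. The proof uses only that each row of weights is a probability vector determined by $Z_1,\dots,Z_n$. It therefore also covers nearest-neighbor weights and bandwidths chosen from the conditioning variables.

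Two limitations remain. First, our thresholds are of the order of the signal bound $\lambda_n$, and we make no claim about bootstrap thresholds at a fixed significance level. Second, Proposition 3.4 verifies (A6) only for conditioning sets of bounded or logarithmic size. Allowing the polynomial growth envisaged in (A4) would likely require further structural assumptions.
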